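\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\br}{\bar\rho}
\newcommand{\bmu}{\bar\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bW}{\mathbb W}
\newcommand{\bX}{\mathbb X}
\newcommand{\bF}{\mathbb F}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\head}[1]{\par\bigskip\noindent{\sc #1:}\quad}
\newcommand{\pf}{\par\medskip\noindent{\sc Proof:}\quad}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\sc Step #1:}\quad}

\begin{document}

\begin{center}
{\Large\bf Approximate controllability of a nonstandard\\[1mm]
nonlocal phase field system from a spinodal state\\[2mm]
by small localized controls}

\bigskip
{\small {\bf Key words:} Approximate controllability, nonlinear phase field systems,
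nonlocal operators, spinodal decomposition, unstable manifold.\\[1mm]
{\bf AMS (MOS) Subject Classification:} 93B05, 35K55, 37L10, 74A15.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
We study the nonlocal phase segregation model whose optimal control was analyzed by Colli, Gilardi and Sprekels. A quasilinear parabolic equation is coupled to a nonlocal ordinary differential equation, and the control is a source, of either sign, in the first equation. We assume that the nonlocal operator has a unique continuation property, which holds for Newtonian and Gaussian kernels, and that it is weak enough, relative to the double well, for all two-phase patterns to be pinned. We prove that a uniform mixture in the spinodal region can then be steered $L^2$-close to any prescribed measurable pattern by an arbitrarily small control that acts in an arbitrarily small fixed open set. The pattern persists after the control is switched off. The control time is not estimated. Under further structural conditions, including that the nonlocal operator annihilates constants, general initial states are admitted after a preliminary control that is uniform in space and not small. The main tool is a linear test which shows that small controls approximately reach the infinite-dimensional unstable manifold of the nonlinear system.
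\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$, and let $\omega\subset\Omega$ be open and nonempty. We are concerned with the following controllability problem.

\medskip\noindent
{\bf (CP)} Given a measurable set $E\subset\Omega$, find a time $T$ and a control $u$ vanishing outside $\omega\times[0,T]$ such that, up to a prescribed error and for all $t\ge T$, one phase occupies $E$ and the other one $\Omega\setminus E$. The phases evolve according to the state system
\begin{align}
(1+2g(\rho))\,\mu_t+\mu\,g'(\rho)\,\rho_t-\Delta\mu&=u &&\text{in }\Omega\times(0,\infty),\label{ss1}\\
\rho_t+B[\rho]+F'(\rho)&=\mu\,g'(\rho) &&\text{in }\Omega\times(0,\infty),\label{ss2}\\
\partial_{\bf n}\mu&=0 &&\text{on }\Gamma\times(0,\infty),\label{ss3}\\
\mu(0)=\mu_0,\quad\rho(0)&=\rho_0 &&\text{in }\Omega.\label{ss4}
\end{align}

This system describes the segregation of two atomic species. It goes back to Podio-Guidugli \cite{PG}, in whose model $-\Delta\rho$ stands in place of $B[\rho]$. The nonlocal version is due to Colli, Gilardi and Sprekels \cite{CGS1}, and the case $B=0$ was studied in \cite{CGKS}. The unknowns are the order parameter $\rho\in(0,1)$ and the chemical potential $\mu\ge0$, the control $u$ is a source of microenergy, and $F$ is a double-well potential. The prototype of the nonlocal term in \cite{CGS1} is
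\begin{equation}\label{proto}
B[\rho](x)=\int_\Omega k(|x-y|)\,(1-2\rho(y))\,dy .
\end{equation}

In \cite{CGS2}, the same authors proved that a tracking-type cost functional has a minimizer and derived first-order optimality conditions; see \cite{CGS3} for obstacle potentials and \cite{CGPS} for the local model. Their motivation is the manufacture of a workpiece whose two components are arranged in a desired way. Optimality conditions do not tell which arrangements can actually be produced, and this is the question behind {\bf (CP)}.

One might expect that few can. A small control is felt outside $\omega$ only through the heat equation and the compact operator $B$, and both destroy fine structure. Near a uniform equilibrium $(\bmu,\br)$ with $(F-\bmu g)''(\br)>0$, this expectation is correct (Remark 3). We show that it is wrong in the \emph{spinodal region}, where $(F-\bmu g)''(\br)<0$. We always assume that $\bmu>0$, that $g'(\br)\ne0$, and that $B[\rho]=K(\rho-\br)$, where $K$ is a compact symmetric operator with a unique continuation property. Our results are the following.

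\begin{itemize}
\item If the spectrum of $K$ lies below $-(F-\bmu g)''(\br)$, then every continuous profile near $\br$ can be approximated uniformly, starting from $(\bmu,\br)$, with controls in $\omega$. The size of the control does not depend on the accuracy (Theorem 4.1).
\item If $K$ satisfies the pinning condition {\bf (A4)}, which bounds its norm in terms of the double well, then {\bf (CP)} with initial state $(\bmu,\br)$ is solvable for \emph{every} $E$ and \emph{every} $\omega$, with controls that are \emph{arbitrarily small} in both of the norms constrained in \cite{CGS2} (Theorem 4.3). This is the main result. Neither $\Omega$ nor the coupling function $g$ has to be small.
\item If, in addition, $K1=0$ and $F$ and $g$ satisfy the structural conditions {\bf (A5)}, then the initial state may be any regular state with $\mu_0\ge0$ and $0<\rho_0<1$, provided that a preliminary control depending only on time, and not small, is allowed (Theorem 4.4).
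\end{itemize}

We obtain no bound for $T$. Also, our controls change sign, whereas $u\ge0$ is required in \cite{CGS2} in order to keep $\mu$ nonnegative. Here, $\mu$ stays nonnegative all the same, and Theorem 4.3 is false for nonnegative controls (Remark 4).

The linearization at $(\bmu,\br)$ has infinitely many unstable modes, and they can be controlled only approximately. So the inverse function theorem is not available, and every error left by a linear control is amplified exponentially. We therefore work backward in time. Given a solution that leaves the equilibrium at $t=-\infty$ with some exponential rate, we use a small control to produce a nearby solution with a larger rate. After finitely many such corrections the rate exceeds the spectral bound, and the solution then \emph{equals} the equilibrium in the remote past (Theorem 3.4). It remains to find a solution that leaves the equilibrium and comes close to the desired pattern. We construct one in which the mixture decomposes along a plane that sweeps slowly through $\Omega$ (Proposition 4.2).

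Controllability by one localized force is known for phase field systems consisting of two parabolic equations \cite{ABDK,GP}. That theory, like the one for semilinear heat equations \cite{FPZ}, depends on parabolic smoothing, which \eqref{ss2} lacks. For a linear heat equation coupled to an ordinary differential equation, or carrying a memory term, null controllability from a fixed region fails in general. It is recovered with moving control regions \cite{CRZ}, while approximate controllability survives in the linear case \cite{HP}. Steering along paths of steady states is the method of \cite{CT}, and patterns are produced in \cite{RZ} by also controlling the diffusion coefficient. A linear test for approximate controllability, of a different kind from ours, was given in \cite{Ner} for the Navier--Stokes system. We know of no earlier controllability result for \eqref{ss1}--\eqref{ss4}. The general idea that instability should make control cheap was put forward by J.-L. Lions \cite{Lions}, and it underlies the targeting of chaotic orbits in \cite{SOGY}. Theorem 4.3 is a rigorous nonlinear and infinite-dimensional instance of it.

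Section 2 lists the assumptions and treats the state system and its steady patterns. Section 3 contains the linear test, and the controllability theorems are proved in Section 4.

We write $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$, and
\[
V:=H^1(\Omega),\quad W:=\{y\in H^2(\Omega):\partial_{\bf n}y=0\},\quad \cC:=C(\overline\Omega).
\]
The dual of $\cC$ is the space $\mathcal M$ of Radon measures on $\overline\Omega$. We also use the real interpolation space $Z:=(H,W)_{7/8,8}$ and
\[
\bW(I):=W^{1,8}(I;H)\cap L^8(I;W).
\]
We have $W\subset Z\subset H^s(\Omega)$ for $s<7/4$, so that $Z$ is compactly embedded in $\cC$. For bounded intervals $I$, the space $\bW(I)$ is embedded continuously in $C(\overline I;Z)$ and compactly in $C(\overline I;\cC)$. The letter $c$ denotes constants that may change from line to line.

\section{Assumptions and properties of the state system}

The first three of the following assumptions are basic. The last two are used only where indicated.

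\medskip\noindent{\bf (A1)} $F\in C^3(0,1)$, $g\in C^3[0,1]$, and $g\ge0$. The constants $\br\in(0,1)$ and $\bmu>0$ and the function $G:=F-\bmu g$ satisfy
\[
G'(\br)=0,\qquad \sigma:=-G''(\br)>0,\qquad \kappa:=g'(\br)\ne0 .
\]

\noindent{\bf (A2)} $B[\rho]=K(\rho-\br)$, where $K:H\to\cC$ is linear, compact, and symmetric in $H$.

\medskip
We denote by $\beta$ the norm of $K$ in $\mathcal L(L^\infty(\Omega))$. The eigenfunctions for nonzero eigenvalues are bounded, so $\beta$ also bounds the norm of $K$ in $\mathcal L(H)$. Let $K^*:\mathcal M\to H$ be the adjoint of $K:H\to\cC$.

\medskip\noindent{\bf (A3)} One of the following two conditions holds.

{\bf (i)} There is $c_K\in\R$ such that the distribution $-\Delta K^*q-c_Kq$ is real analytic in $\Omega$ for every $q\in\mathcal M$.

{\bf (ii)} If $q\in\mathcal M$ and $K^*q$ both vanish in a nonempty open subset of $\Omega$, then $q=0$.

\medskip\noindent{\bf (A4)} There are $0<r_1<\dots<r_6<1$ such that, with $I_-:=[r_1,r_2]$, $I_0:=[r_3,r_4]$ and $I_+:=[r_5,r_6]$, we have $\br\in I_0$ and
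\begin{align*}
&G''>\beta\ \text{ on }I_-\cup I_+, && G''<-\beta\ \text{ on }I_0,\\
&G'>\beta\ \text{ on }[r_2,r_3]\cup\{r_6\}, && G'<-\beta\ \text{ on }\{r_1\}\cup[r_4,r_5].
\end{align*}

\noindent{\bf (A5)} $K1=0$; $g'>0$ and $g''\le0$ on $[0,1]$; $F'>0$ on $[\br,1)$; and
\[
\lim_{r\searrow0}F'(r)=-\infty,\qquad \lim_{r\nearrow1}F'(r)=+\infty,\qquad \liminf_{r\nearrow1}F''(r)>\beta .
\]

\head{Remark 1} The operator \eqref{proto} satisfies {\bf (A2)} with $\br=1/2$ whenever $k(|\cdot|)\in L^2_{\rm loc}(\R^3)$. Condition {\bf (A3)(i)} holds for $K=0$, for Gaussian kernels, and for the Newtonian kernel $k(r)=c/r$. It also holds if $K$ is a multiple of the inverse Neumann Laplacian, extended by $K1=0$. For $k(r)=c\,r^{-\alpha}$ with $c\neq0$, $0<\alpha<3/2$ and $\alpha\ne1$, condition {\bf (A3)(ii)} is contained in \cite[Thm.~1.1]{IM}. Hypotheses of this type already appear for the linear nonlocal heat equation \cite{FLZ}, where unique continuation can fail for general kernels \cite{Ol}.

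\head{Remark 2} Let $g(r)=r$, $\br=1/2$, $c_1>2\hat c>0$, and
\begin{equation}\label{logpot}
F(r)=\hat c\,\bigl(r\log r+(1-r)\log(1-r)\bigr)+c_1r(1-r)+\bmu\,r .
\end{equation}
Then {\bf (A1)} holds, and $G'$ has three simple zeros. Hence {\bf (A4)} holds if $\beta$ lies below a threshold that depends only on $\hat c$ and $c_1$. If $K1=0$ and $\bmu\ge c_1$, then {\bf (A5)} holds as well.

\bigskip
It is convenient to split off a damping feedback from the control. We fix $\chi_0\in C_c^\infty(\omega)$ with $0\le\chi_0\le1$ and $\chi_0\not\equiv0$, and for $\theta\in[0,1]$ we put
\[
\chi:=\theta\chi_0,\qquad A:=-\Delta+\chi:\ W\to H .
\]
If $\theta>0$, then $A$ is an isomorphism and $\|y\|_V^2\le c_\theta(Ay,y)$. We set
\[
a(r):=1+2g(r),\qquad R(\rho):=G'(\rho)+B[\rho],\qquad z=(\eta,\xi):=(\mu-\bmu,\rho-\br).
\]
For $u=-\chi\eta+h$, the state system becomes
\begin{align}
a(\rho)\eta_t+\tfrac12\partial_t(a(\rho))\,\eta+A\eta&=h-\bmu\,g'(\rho)\rho_t,\label{cl1}\\
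\rho_t&=\eta\,g'(\rho)-R(\rho).\label{cl2}
\end{align}
We begin with a linear estimate in which the coefficient needs no modulus of continuity in space.

\head{Lemma 2.1} {\em Let $\ell\in(0,1]$, and let $b\in C^1([0,\ell];\cC)$ satisfy $1\le b\le M$ and $|b_t|\le M/\ell$. For $f\in L^8(0,\ell;H)$ and $y_0\in Z$, the problem
\[
b\,y_t+\tfrac12b_t\,y+Ay=f,\qquad y(0)=y_0,
\]
has a unique solution $y\in\bW(0,\ell)$. With $c$ depending only on $M$ and $\Omega$, we have
\begin{gather}
\tfrac12\tfrac{d}{dt}(by,y)+(Ay,y)=(f,y),\label{lin0}\\
\|y\|_{\bW(\ell/2,\ell)}+\|y(\ell)\|_Z\le c\bigl(\ell^{-7/8}\|y_0\|_H+\|f\|_{L^8(0,\ell;H)}\bigr).\label{lin1}
\end{gather}
If $|b_t|\le M$, then also}
\begin{equation}\label{lin2}
\|y\|_{\bW(0,\ell)}+\sup_{[0,\ell]}\|y\|_Z\le c\bigl(\|y_0\|_Z+\|f\|_{L^8(0,\ell;H)}\bigr).
\end{equation}

\pf For fixed $s$, the operator $b(s)^{-1}(1-\Delta)$ with domain $W$ is self-adjoint and bounded below by $1/M$ for the inner product $(b(s)\,\cdot,\cdot)$. By de Simon's theorem \cite{dS}, it has maximal $L^8$-regularity, with a constant depending only on $M$ and $\Omega$. On each of $n$ equal parts of $[0,\ell]$, the function $b$ varies in time by at most $M/n$. We freeze $b$ on these parts, with $n=n(M,\Omega)$ large. This shows that $y_t+b^{-1}(1-\Delta)y=\tilde f$ is uniquely solvable and that its solution obeys \eqref{lin2} with $\tilde f$ in place of $f$.

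The terms of order zero do not affect solvability. Testing by $y$ gives \eqref{lin0}, whence
\[
\sup_{[0,\ell]}\|y\|_H\le c\bigl(\|y_0\|_H+\ell^{7/8}\|f\|_{L^8(0,\ell;H)}\bigr).
\]
Moving the terms of order zero to the right, we get \eqref{lin2}. For \eqref{lin1}, we do the same with $\min\{1,2t/\ell\}\,y$. This function vanishes at $t=0$, and its right-hand side is bounded in $L^8(0,\ell;H)$ by $c\|f\|_{L^8(0,\ell;H)}+c\,\ell^{-7/8}\sup\|y\|_H$.\qed

\bigskip
Let $X_0:=H\times\cC$, $X_1:=W\times\cC$ and $X:=Z\times\cC$. A \emph{solution} is a pair $z$ that belongs to $W^{1,8}(I;X_0)\cap L^8(I;X_1)$ on compact time intervals $I$ and satisfies $0<\rho<1$ on $\overline\Omega$. It is continuous with values in $X$.

\head{Proposition 2.2} {\em Suppose that} {\bf (A1)} {\em and} {\bf (A2)} {\em hold. Let $z_0\in X$ with $0<\rho_0<1$ on $\overline\Omega$. For $h\in L^8_{\rm loc}([0,\infty);H)$, the system \eqref{cl1}--\eqref{cl2} has at most one solution with $z(0)=z_0$. If $h:[0,\infty)\to H$ is locally Lipschitz continuous, then a maximal solution exists and has the following properties.}

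{\bf (i)} {\em If it exists on $[0,T]$, then so do the solutions with nearby initial values in $X$, and they depend continuously on these values in $W^{1,8}(0,T;X_0)\cap L^8(0,T;X_1)$.}

{\bf (ii)} {\em It is global if $\mu$ stays bounded and $\rho$ stays in a compact subset of $(0,1)$.}

\pf Let $(\hat\eta,\hat\xi)$ be the difference of two solutions. With suprema taken over $[0,\ell]$, \eqref{cl2} and \eqref{lin2} give
\[
\sup\|\hat\xi\|_\infty\le c\,\ell\sup\|\hat\eta\|_Z,\qquad
\sup\|\hat\eta\|_Z\le c\sup\|\hat\xi\|_\infty+c\,\ell^{1/8}\sup\|\hat\eta\|_Z .
\]
So the difference vanishes for small $\ell$, and uniqueness follows.

Next, we insert \eqref{cl2} into \eqref{cl1}, divide by $a(\rho)$, and regard $t$ as a further unknown. The system takes the form $z_t+\mathsf A(z)z=\mathsf f(z)$ with $\mathsf A(z)(\hat\eta,\hat\xi)=(a(\rho)^{-1}A\hat\eta,0)$. The pair $(\mathsf A,\mathsf f)$ is locally Lipschitz continuous from an open subset of $X=(X_0,X_1)_{7/8,8}$ into $\mathcal L(X_1,X_0)\times X_0$, and each $\mathsf A(z)$ has maximal $L^8$-regularity on bounded intervals. Under these conditions, \cite[Thm.~2.1, Rem.~2.3]{KPW} provides solutions on a common interval for all initial values near a given one, with Lipschitz dependence. Covering the compact set $z([0,T])$ by finitely many such neighborhoods yields {\bf (i)}. In case {\bf (ii)}, $\rho_t$ is bounded. By \eqref{lin2}, $z$ has a limit in $X$ at any finite final time, and so it can be continued.\qed

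\bigskip
We introduce the energy and the dissipation
\begin{gather*}
\Phi(\rho):=\int_\Omega G(\rho)\,dx+\tfrac12(K\xi,\xi),\qquad \cE:=\tfrac12(a(\rho)\eta,\eta)+\bmu\,\Phi(\rho),\\
D:=(A\eta,\eta)+\bmu\,\|\rho_t\|_H^2 .
\end{gather*}
If $h=0$, then testing \eqref{cl1} by $\eta$ and \eqref{cl2} by $\bmu\rho_t$ gives
\begin{equation}\label{energy}
\tfrac d{dt}\cE=-D .
\end{equation}

We now turn to the target states. Discontinuous steady states that are stable because of invariant intervals are familiar from related equations \cite{NP,BC}, and the next two statements adapt this mechanism to our system. Under {\bf (A4)}, we put
\[
\beta_*:=\min\{|G''(r)|:r\in I_-\cup I_0\cup I_+\}>\beta .
\]

\head{Lemma 2.3} {\em Suppose that} {\bf (A1)}, {\bf (A2)} {\em and} {\bf (A4)} {\em hold. Then there are $\eta_*\in(0,\bmu)$ and $t_*>0$ such that the following is true.}

{\bf (i)} {\em Let $\alpha$ and $v$ be continuous, with $|\alpha|\le\eta_*$ and $|v|\le\beta$. For the equation $\dot r=\alpha(t)g'(r)-G'(r)-v(t)$, the intervals $I_-$, $I_+$ and $(r_1,r_6)$ are invariant forward in time, and $I_0$ is invariant backward in time. If $r(\tau)=r_3$, then $r(t)\in I_-$ for $t\ge\tau+t_*$. If $r(\tau)=r_4$, then $r(t)\in I_+$ for $t\ge\tau+t_*$.}

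{\bf (ii)} {\em Let $\rho^1,\rho^2:\Omega\to[r_1,r_6]$ be measurable. If, for every $x$ outside a set $S$, the values $\rho^1(x)$ and $\rho^2(x)$ lie in the same one of the intervals $I_-,I_0,I_+$, then}
\begin{equation}\label{compare}
\|\rho^1-\rho^2\|_H\le c\bigl(\|R(\rho^1)\|_H+\|R(\rho^2)\|_H+|S|^{1/2}\bigr).
\end{equation}

{\bf (iii)} {\em For every measurable $E\subset\Omega$, there is a unique $\rho_E\in L^\infty(\Omega)$ such that}
\[
R(\rho_E)=0,\qquad \rho_E\in I_+\ \text{ in }E,\qquad \rho_E\in I_-\ \text{ in }\Omega\setminus E .
\]

\pf If $\eta_*$ is small and $t_*$ is large, then $\dot r\le-1/t_*$ on $[r_2,r_3]\cup\{r_6\}$ and $\dot r\ge1/t_*$ on $\{r_1\}\cup[r_4,r_5]$. This gives {\bf (i)}. Assertion {\bf (ii)} follows from
\begin{align*}
\beta_*\|\rho^1-\rho^2\|_H&\le\|G'(\rho^1)-G'(\rho^2)\|_H+\beta_*|S|^{1/2}\\
&\le\|R(\rho^1)-R(\rho^2)\|_H+\beta\|\rho^1-\rho^2\|_H+\beta_*|S|^{1/2}.
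\end{align*}
For {\bf (iii)}, note that $G'(I_\pm)\supset[-\beta,\beta]$. The map $\rho\mapsto(G'|_{I_\pm})^{-1}(-B[\rho])$, with the sign determined by $E$, is a contraction in $L^\infty(\Omega)$ with constant $\beta/\beta_*$.\qed

\bigskip
Thus $(\bmu,\rho_E)$ is a steady state for $u=0$. We call $\rho_E$ the \emph{pattern} associated with $E$.

\head{Proposition 2.4} {\em Suppose that} {\bf (A1)}, {\bf (A2)} {\em and} {\bf (A4)} {\em hold. For every $\eps>0$ there is $\delta>0$ with the following property. If $z_0\in X$ satisfies
\begin{equation}\label{close}
r_1<\rho_0<r_6\ \text{ on }\overline\Omega,\qquad \|\mu_0-\bmu\|_Z+\|\rho_0-\rho_E\|_H<\delta,
\end{equation}
then the solution with $u=0$ is global, and
\[
\|\mu(t)-\bmu\|_\infty+\|\rho(t)-\rho_E\|_H\le\eps\qquad\text{for all }t\ge0 .
\]
Moreover, there is a set $S$ with $|S|\le\eps$ such that $\rho(x,t)$ and $\rho_E(x)$ lie in the same interval $I_\pm$ for all $x\notin S$ and $t\ge0$.}

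\pf We take $\theta=0$ and $\delta\le1$. Since $|G'(\rho_E)|\le\beta$, the values of $\rho_E$ keep a fixed distance from the endpoints of $I_\pm$. Hence the set $S$ on which $\rho_0$ is not in the same interval as $\rho_E$ satisfies $|S|\le c\delta^2$.

Consider the maximal time interval on which $\|\eta\|_\infty<\eta_*$. By Lemma 2.3(i), $\rho$ stays in $(r_1,r_6)$ there, and it stays in its initial interval for $x\notin S$. Since $R(\rho_E)=0$,
\begin{align*}
\Phi(\rho)-\Phi(\rho_E)&=\int_\Omega\bigl(G(\rho)-G(\rho_E)-G'(\rho_E)(\rho-\rho_E)\bigr)dx+\tfrac12\bigl(K(\rho-\rho_E),\rho-\rho_E\bigr)\\
&\ge\tfrac12(\beta_*-\beta)\|\rho-\rho_E\|_H^2-c|S| .
\end{align*}
At $t=0$, the left-hand side is at most $c\delta^2$. So \eqref{energy} yields
\[
\|\eta(t)\|_H^2+\|\rho(t)-\rho_E\|_H^2+\int_0^t\|\rho_t\|_H^2\,ds\le c\delta^2 .
\]
As $\rho_t$ is bounded, its norm in $L^8(0,t;H)$ is at most $c\delta^{1/4}$. We apply \eqref{lin2} for $t\le1$, and \eqref{lin1} on $[t-1,t]$ for $t>1$, to find $\|\eta(t)\|_Z\le c\delta^{1/4}$. For small $\delta$, the bound $\eta_*$ is therefore never reached, and Proposition 2.2(ii) completes the proof.\qed

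\section{A linear test for reaching the unstable manifold}

In this section, {\bf (A1)}--{\bf (A3)} are assumed, and $\theta\in(0,1]$ is fixed. We write $h=a(\rho)w$ with a new control $w$, and we put $\bar a:=a(\br)$. Then \eqref{cl1}--\eqref{cl2} reads
\begin{equation}\label{abs}
z_t=Lz+N(z)+(w,0),
\end{equation}
where $L:X_1\to X_0$ is given by
\[
Lz:=\bigl(-\bar a^{-1}(A\eta+\bmu\kappa\,l(z)),\ l(z)\bigr),\qquad l(z):=\kappa\eta+\sigma\xi-K\xi .
\]
The remainder $N(z)$ is the sum of $((\bar a^{-1}-a(\rho)^{-1})A\eta,0)$ and of a $C^2$ map, defined near the origin of $\cC\times\cC$, that vanishes there together with its derivative. Hence, if $z$ and $\tilde z$ are small in $X$, then
\begin{equation}\label{N0}
\begin{split}
\|N(z)-N(\tilde z)\|_{X_0}\le{}& c\,(\|z\|_X+\|\tilde z\|_X)\,\|z-\tilde z\|_{X_1}\\
&+c\,(\|z\|_{X_1}+\|\tilde z\|_{X_1})\,\|z-\tilde z\|_X .
\end{split}
\end{equation}

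For $\gamma>0$, let $\bF_\gamma$ and $\bX_\gamma$ be the spaces of functions on $\R_-:=(-\infty,0]$ with the norms
\[
\|f\|_{\bF_\gamma}:=\|e^{-\gamma t}f\|_{L^8(\R_-;X_0)},\qquad
\|z\|_\gamma:=\|z_t\|_{\bF_\gamma}+\|e^{-\gamma t}z\|_{L^8(\R_-;X_1)} .
\]
Both norms are nondecreasing in $\gamma$, and $\|z(t)\|_X\le c_\gamma e^{\gamma t}\|z\|_\gamma$. If $z$ and $\tilde z$ are small in $\bX_{\gamma_0}$, then \eqref{N0} implies
\begin{equation}\label{N1}
\|N(z)-N(\tilde z)\|_{\bF_{\gamma+\gamma_0}}\le c_{\gamma,\gamma_0}\,(\|z\|_{\gamma_0}+\|\tilde z\|_{\gamma_0})\,\|z-\tilde z\|_\gamma .
\end{equation}

The operator $L$ is symmetric for a weak inner product. We set
\[
e(z):=\bar a\eta+\bmu\kappa\xi,\qquad [z,\tilde z]:=(A^{-1}e(z),e(\tilde z))+\bmu(\xi,\tilde\xi),\qquad |z|:=[z,z]^{1/2}.
\]
Then $e(Lz)=-A\eta$, and therefore
\begin{equation}\label{sym}
[Lz,\tilde z]=-\bar a(\eta,\tilde\eta)+\bmu\bigl((\sigma-K)\xi,\tilde\xi\bigr)\qquad\text{for }z,\tilde z\in X_1 .
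\end{equation}
We call $\gamma>0$ \emph{regular} if it does not belong to the spectrum of $L$.

\head{Lemma 3.1} {\em The operator $L$ generates an analytic semigroup in $X_0$. Its spectrum is real and, apart from $\sigma$, consists of isolated eigenvalues of finite algebraic multiplicity. For regular $\gamma$, let $P_\gamma$ be the spectral projection associated with $(\gamma,\infty)$, and let $Y_\gamma:=P_\gamma X_0\subset X_1$. Then
\[
(\cG_\gamma f)(t):=\int_{-\infty}^te^{(t-s)L}(I-P_\gamma)f(s)\,ds-\int_t^0e^{(t-s)L}P_\gamma f(s)\,ds
\]
defines a bounded operator from $\bF_\gamma$ into $\bX_\gamma$. For $f\in\bF_\gamma$, the solutions $z\in\bX_\gamma$ of $z_t=Lz+f$ are exactly the functions $e^{tL}\zeta+\cG_\gamma f$ with $\zeta\in Y_\gamma$, and $\zeta=P_\gamma z(0)$.}

\pf The operator $z\mapsto(-\bar a^{-1}A\eta,0)$ generates an analytic semigroup and has maximal $L^8$-regularity on bounded intervals. It differs from $L$ by an operator that is bounded from $\cC\times\cC$ into $X_0$ and thus has relative bound zero. So $L$ inherits both properties.

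For $\lambda\ne\sigma$, the operator $\lambda-L:X_1\to X_0$ is a compact perturbation of the isomorphism $z\mapsto(\bar a^{-1}(A\eta+\bmu\kappa\sigma\xi),(\lambda-\sigma)\xi)$. The analytic Fredholm theorem and \eqref{sym} give the claim on the spectrum.

On $Y_\gamma$, the operator $L$ is bounded, and $e^{t(L-\gamma)}$ decays exponentially as $t\to-\infty$. On $\ker P_\gamma$, it decays exponentially as $t\to+\infty$. For exponentially stable semigroups, maximal regularity extends from bounded to unbounded intervals \cite{Do}. The remaining claims follow.\qed

\bigskip
The next lemma is a spectral test in the sense of Fattorini \cite{Fa}. Some care is needed because the second component carries the maximum norm, which \eqref{N0} requires.

\head{Lemma 3.2} {\em Let $\gamma$ be regular. If $\phi\in Y_\gamma'$ satisfies $\phi(L^nP_\gamma(b,0))=0$ for all $n\ge0$ and $b\in C_c^\infty(\omega)$, then $\phi=0$.}

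\pf We write $Y=Y_\gamma$ and denote by $\mathcal N$ the space of all such $\phi$. It is closed and invariant under $\phi\mapsto\phi\circ L$.

\step1 We show that $\phi=0$ if $\phi\in\mathcal N$ and $\phi\circ L=\lambda\phi$ with $\lambda>0$. There are $p\in H$ and $q\in\mathcal M$ with $\phi(P_\gamma z)=(p,e(z))+\langle q,\xi\rangle$ for $z\in X_0$. The case $n=0$ gives $p=0$ in $\omega$, so that $\chi p=0$. Inserting $z=(\eta,0)$ and $z=(0,\xi)$ into $\phi(P_\gamma Lz)=\lambda\phi(P_\gamma z)$, we obtain
\begin{gather}
\kappa\langle q,\eta\rangle=(p,\lambda\bar a\eta-\Delta\eta)\quad\text{for all }\eta\in W,\label{adj1}\\
(\sigma-\lambda)q-K^*q=\lambda\bmu\kappa\,p .\label{adj2}
\end{gather}
Thus $q$ and $K^*q$ vanish in $\omega$. Under {\bf (A3)(ii)}, we get $q=0$, and then $p=0$ by \eqref{adj2}.

Under {\bf (A3)(i)}, we apply $-\kappa\Delta$ to \eqref{adj2} and eliminate $q$ by \eqref{adj1}. It follows that $\Pi(-\Delta)p$ is real analytic in $\Omega$, where
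\[
\Pi(s):=\bigl((\sigma-\lambda)s-c_K\bigr)(s+\lambda\bar a)-\lambda\bmu\kappa^2s .
\]
Since $\Pi(-\lambda\bar a)=\lambda^2\bar a\bmu\kappa^2\ne0$, the operator $\Pi(-\Delta)$ is elliptic or a nonzero constant. So $p$ is real analytic, and hence zero. As $W$ is dense in $\cC$, \eqref{adj1} gives $q=0$.

\step2 Let $\lambda\ne\sigma$ be an eigenvalue of $L|_Y$, with Riesz projection $P^\lambda$. By Runge's theorem, $P^\lambda$ is a norm limit of polynomials in $L|_Y$. Therefore $\{\phi\circ P^\lambda:\phi\in\mathcal N\}$ is an invariant subspace of $\mathcal N$, and composition with $L-\lambda$ is nilpotent on it. By Step 1, this subspace is trivial. Thus every $\phi\in\mathcal N$ vanishes on all eigenvectors in $Y$ whose eigenvalue differs from $\sigma$.

\step3 We use an argument of Lax \cite{Lax}. For $z\in Y$, symmetry gives $|Lz|^2\le|z|\,|L^2z|$, and by iteration $|Lz|^m\le|z|^{m-1}|L^mz|$ for $m=2^j$. Since $|L^mz|\le c\|L\|_{\mathcal L(Y)}^m\|z\|_{X_0}$, taking roots shows that $|Lz|\le c|z|$ on $Y$.

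Consequently, $(A\eta,\eta)\le|Lz|^2\le c|z|^2$, and so $\|e(z)\|_H\le c|z|$ on $Y$. We apply this to $Lz$ and use $e(Lz)=-A\eta$ to get
\[
\|\eta\|_W+\|\xi\|_H\le c|z|\qquad\text{for all }z\in Y .
\]
Now let $\mathsf S:=(L-\sigma)|_Y$. If $|z|\le1$, then the first component of $\mathsf Sz$ is bounded in $W$, and the second one, $\kappa\eta-K\xi$, lies in a compact subset of $\cC$. Hence $\mathsf S$ extends to a compact operator from the completion $\widehat Y$ of $(Y,|\cdot|)$ into $Y$, and this extension is self-adjoint in $\widehat Y$.

Expanding $z\in Y$ in $\widehat Y$ by the spectral theorem, we see that $\mathsf Sz$ is the limit in $Y$ of linear combinations of eigenvectors with eigenvalues different from $\sigma$. By Step 2, every $\phi\in\mathcal N$ satisfies $\phi\circ\mathsf S=0$. Step 1 with $\lambda=\sigma$ gives $\phi=0$.\qed

\bigskip
Let $\cD:=C_c^\infty(\omega\times(-\infty,0))$. For $w\in\cD$, we denote by
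\[
y_w(t):=\int_{-\infty}^te^{(t-s)L}(w(s),0)\,ds
\]
the linear response. It vanishes for large $-t$ and belongs to every $\bX_\gamma$. We show that the unstable modes can be controlled approximately at arbitrarily low cost. This is a time-reversed relative of null controllability with vanishing energy \cite{PZ}.

\head{Lemma 3.3} {\em Let $\gamma$ be regular, $\zeta\in Y_\gamma$, and $\eps>0$. Then there is $w\in\cD$ such that}
\[
|w|+|w_t|\le\eps\,e^{\gamma t}\qquad\text{and}\qquad\|y_w-e^{tL}\zeta\|_\gamma\le\eps .
\]

\pf Choose $\gamma'>\gamma$ such that $[\gamma,\gamma']$ does not meet the spectrum, and put
\[
\|w\|_*:=\sup e^{-\gamma't}(|w|+|w_t|),\qquad
\Lambda w:=\int_{-\infty}^0e^{-sL}P_\gamma(w(s),0)\,ds .
\]
By Lemma 3.1, $y_w=e^{tL}\Lambda w+\cG_\gamma(w,0)$, whence
\[
\|y_w-e^{tL}\zeta\|_\gamma\le c\,(\|\Lambda w-\zeta\|_{X_0}+\|w\|_*).
\]
So it suffices to show that $\Lambda$ maps every ball $\{w\in\cD:\|w\|_*\le\delta\}$ onto a dense subset of $Y_\gamma$.

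Suppose not. The image is convex and symmetric, so there is $\phi\in Y_\gamma'\setminus\{0\}$ with $|\phi(\Lambda w)|\le c\|w\|_*$ for all $w\in\cD$. We take $w(x,s)=b(x)\alpha(s+\tau)$ with $b\in C_c^\infty(\omega)$, $\alpha\in C_c^\infty(-1,0)$ and $\tau\ge0$. With $y:=\Lambda(b\alpha)$, this gives
\[
|\phi(e^{\tau L}y)|\le c\,e^{\gamma'\tau}\qquad\text{for all }\tau\ge0 .
\]
The Laplace transform of $\phi(e^{\tau L}y)$ is thus holomorphic for $\operatorname{Re}\lambda>\gamma'$. For large $\operatorname{Re}\lambda$ it equals $\phi((\lambda-L)^{-1}y)$, which is holomorphic outside the spectrum of $L|_{Y_\gamma}$, a compact subset of $(\gamma',\infty)$. Together, the two functions form an entire function that vanishes at infinity, and hence identically. So $\phi(L^ny)=0$ for all $n$. Letting $\alpha$ tend to the Dirac mass at $0$, we obtain $\phi=0$ from Lemma 3.2, a contradiction.\qed

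\bigskip
We can now pass to the nonlinear system.

\head{Theorem 3.4} {\em Suppose that} {\bf (A1)}--{\bf (A3)} {\em hold, and let $\theta\in(0,1]$. For every regular $\gamma_0$ there is $r_*>0$ with the following property. Let $z$ solve \eqref{abs} on $\R_-$ with $w=0$, and let $\|z\|_{\gamma_0}\le r_*$. Then, for every $\eps>0$, there are $T_0>0$, a control $w\in\cD$, and a solution $\tilde z$ of \eqref{abs} on $\R_-$ such that}
\[
\tilde z=0\ \text{ and }\ w=0\ \text{ for }t\le-T_0,\qquad
\|\tilde z-z\|_{\gamma_0}\le\eps,\qquad |w|+|w_t|\le\eps\,e^{\gamma_0t}.
\]

\pf The spectrum is countable and bounded above. So there are regular numbers $\gamma_0<\gamma_1<\dots<\gamma_n$, with $n\ge1$, such that $\gamma_{j+1}\le\gamma_j+\gamma_0$ and $P_{\gamma_n}=0$. By \eqref{N1}, we can fix $r_*$ so that, for $0\le j<n$,
\begin{equation}\label{contr}
\bigl\|\cG_{\gamma_{j+1}}\bigl(N(y)-N(\tilde y)\bigr)\bigr\|_{\gamma_{j+1}}\le\tfrac12\|y-\tilde y\|_{\gamma_j}
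\quad\text{if }\|y\|_{\gamma_0},\|\tilde y\|_{\gamma_0}\le3r_* .
\end{equation}
We may assume that $\eps\le r_*$.

\step1 We construct $w^j\in\cD$ and associated solutions $z^j\in\bX_{\gamma_j}$ of \eqref{abs} such that
\[
\|z^j-z\|_{\gamma_0}\le j\eps/n,\qquad |w^j|+|w^j_t|\le(j\eps/n)\,e^{\gamma_0t}.
\]
We start with $z^0:=z$ and $w^0:=0$. Let $z^j$ and $w^j$ be given, $j<n$. By \eqref{N1}, $N(z^j)\in\bF_{\gamma_{j+1}}$, so that
\[
\hat z:=\cG_{\gamma_{j+1}}\bigl(N(z^j)+(w^j,0)\bigr)\in\bX_{\gamma_{j+1}} .
\]
The difference $z^j-\hat z\in\bX_{\gamma_j}$ solves the homogeneous linear equation. Hence
\begin{equation}\label{split}
z^j=e^{tL}\zeta+\hat z\qquad\text{with some }\zeta\in Y_{\gamma_j}.
\end{equation}
Only the first summand can decay too slowly, and we replace it by a controlled response. Lemma 3.3 provides $w\in\cD$ with
\[
|w|+|w_t|\le(\eps/n)\,e^{\gamma_jt},\qquad\|y_w-e^{tL}\zeta\|_{\gamma_j}\le\eps/(2n).
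\]
By \eqref{contr} and the contraction principle, the equation
\[
d=y_w-e^{tL}\zeta+\cG_{\gamma_{j+1}}\bigl(N(z^j+d)-N(z^j)\bigr)
\]
has a solution with $\|d\|_{\gamma_j}\le\eps/n$. Then $z^{j+1}:=z^j+d$ solves \eqref{abs} with the control $w^{j+1}:=w^j+w$, and the required bounds hold. Moreover, by \eqref{split},
\[
z^{j+1}=\hat z+y_w+\cG_{\gamma_{j+1}}\bigl(N(z^{j+1})-N(z^j)\bigr)\in\bX_{\gamma_{j+1}} .
\]

\step2 Choose $T_0$ with $w^n=0$ for $t\le-T_0$. The function $y(t):=z^n(t-T_0)$ belongs to $\bX_{\gamma_n}$, satisfies $\|y\|_{\gamma_0}\le2r_*$, and solves $y_t=Ly+N(y)$ on $\R_-$. Since $P_{\gamma_n}=0$, Lemma 3.1 gives $y=\cG_{\gamma_n}N(y)$. By \eqref{contr},
\[
\|y\|_{\gamma_n}\le\tfrac12\|y\|_{\gamma_{n-1}}\le\tfrac12\|y\|_{\gamma_n}.
\]
Thus $y=0$, and $\tilde z:=z^n$ with the control $w^n$ has all the asserted properties.\qed

\section{Controllability of the phase distribution}

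We measure controls in the norm
\[
\|u\|_{\mathcal U_T}:=\|u\|_{L^\infty(\Omega\times(0,T))}+\|u\|_{H^1(0,T;H)},
\]
which combines the two quantities that are constrained in \cite{CGS2}. Our first result is local and needs no pinning condition. Its hypothesis on $K$ is satisfied by \eqref{proto} with a positive Newtonian or Gaussian kernel of any strength.

\head{Theorem 4.1} {\em Suppose that} {\bf (A1)}--{\bf (A3)} {\em hold and that $(K\xi,\xi)<\sigma\|\xi\|_H^2$ for all $\xi\ne0$. Then there are $d_*>0$ and $C>0$ with the following property. For every $\rho_\Omega\in\cC$ with $d:=\|\rho_\Omega-\br\|_\infty\le d_*$ and every $\eps>0$, there are $T>0$ and a control $u$ vanishing outside $\omega$ such that the solution starting from $(\bmu,\br)$ satisfies $\mu>0$ on $\overline\Omega\times[0,T]$ and}
\[
\|\rho(T)-\rho_\Omega\|_\infty\le\eps,\qquad
\|u\|_{\mathcal U_T}+\sup_{[0,T]}\bigl(\|\mu-\bmu\|_\infty+\|\rho-\br\|_\infty\bigr)\le Cd .
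\]

\pf We take $\theta=1$ and may assume that $d>0$. If $Lz=0$, then $A\eta=0$ and $(\sigma-K)\xi=0$, so $z=0$. Hence there is $\gamma_0\in(0,\sigma)$ such that $[0,\gamma_0]$ does not meet the spectrum. Let $P:=P_{\gamma_0}$, let $\pi(\eta,\xi):=\xi$, and define $J\xi:=\pi P(0,\xi)$. We claim that $J$ is an isomorphism of $\cC$.

If $(\lambda-L)(\tilde\eta,\tilde\xi)=(0,\xi)$, then $(\lambda-\sigma)\tilde\xi=\xi+\kappa\tilde\eta-K\tilde\xi$. Integrating over a contour around the positive spectrum and $\sigma$, we see that $J-I$ is compact. So it suffices to show that $J$ is injective.

The form $Q(z):=[Lz,z]$ satisfies $\frac d{dt}Q(e^{tL}z)=2|Le^{tL}z|^2$. Letting $t\to-\infty$ and $t\to+\infty$, respectively, we find $Q>0$ on $Y_{\gamma_0}\setminus\{0\}$ and $Q\le0$ on $X_1\cap\ker P$. If $J\xi=0$, then $Q(P(0,\xi))\le0$ by \eqref{sym}, so that $P(0,\xi)=0$. Then $Q(0,\xi)\le0$, and \eqref{sym} gives $\xi=0$. This proves the claim.

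By \eqref{N1} and the contraction principle, the equation
\[
z=e^{tL}P\Bigl(0,\,J^{-1}\bigl(\rho_\Omega-\br-\pi(\cG_{\gamma_0}N(z))(0)\bigr)\Bigr)+\cG_{\gamma_0}N(z)
\]
has a solution with $\|z\|_{\gamma_0}\le cd\le r_*$, provided that $d_*$ is small. It solves \eqref{abs} with $w=0$, and $\rho(0)=\rho_\Omega$. We apply Theorem 3.4 with a tolerance that is small compared with $\eps$ and $d$. After a time shift by $T:=T_0$, the control $u:=-\chi\tilde\eta+a(\tilde\rho)w$ has the asserted properties.\qed

\head{Remark 3} The spinodal condition is essential. Let $G''(\br)>0$ instead, and let $K$ be bounded from $H$ into $V$. Consider solutions that start from $(\bmu,\br)$, stay uniformly close to it, and have $|u|\le1$. By \eqref{lin0}, $\int_t^{t+1}\|\nabla\mu\|_H^2\,ds\le c$, and differentiating \eqref{cl2} in space gives
\[
\tfrac d{dt}\|\nabla\rho\|_H^2+G''(\br)\|\nabla\rho\|_H^2\le c\,(1+\|\nabla\mu\|_H^2).
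\]
So all profiles reached in this way, at any time, lie in a bounded subset of $V$, and the conclusion of Theorem 4.1 fails.

\bigskip
The patterns $\rho_E$ are far from $\br$. To reach them, we need a global piece of the unstable manifold.

\head{Proposition 4.2} {\em Suppose that} {\bf (A1)}, {\bf (A2)} {\em and} {\bf (A4)} {\em hold. There is a constant $C_1$ such that, for all $\theta\in(0,1]$, $\delta>0$, and measurable $E\subset\Omega$, the system \eqref{cl1}--\eqref{cl2} with $h=0$ has a solution $z$ on $\R$ with the following properties:}

{\bf (i)} {\em $z|_{\R_-}\in\bX_\gamma$ for all sufficiently small $\gamma>0$;}

{\bf (ii)} {\em $r_1<\rho<r_6$ on $\overline\Omega\times\R$, and $\|\eta(t)\|_Z\le\delta$ for all $t$;}

{\bf (iii)} {\em $\|\rho(T_1)-\rho_E\|_H\le\delta$ for some $T_1>0$;}

{\bf (iv)} $\int_\R\bigl((\chi\eta,\eta)+\|\eta_t\|_H^2\bigr)\,dt\le C_1$.

\pf Let $n$ be a large integer. The constants $c$ are independent of $n$ and $\theta$, and the constants $c_\theta$ are independent of $n$. By inner regularity and Urysohn's lemma, there are a set $S_n$ with $|S_n|\le1/n$ and a continuous function $\varrho:\overline\Omega\to I_0$ such that
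\[
\varrho=r_4\ \text{ on }E\setminus S_n,\qquad \varrho=r_3\ \text{ on }(\Omega\setminus E)\setminus S_n .
\]
Instead of an initial condition for $\rho$, we impose
\begin{equation}\label{launch}
\rho(x,\tau(x))=\varrho(x),\qquad\text{where }\tau(x):=n^2x_1 .
\end{equation}

\step1 We first solve on $\R$, under the condition \eqref{launch}, the truncated system
\begin{align}
a(\rho)\eta_t+\tfrac12\partial_t(a(\rho))\,\eta+A\eta&=-m\,\bmu\,g'(\rho)\rho_t,\label{tr1}\\
\rho_t&=m\,\eta\,g'(\rho)-G'(\rho)-v,\label{tr2}
\end{align}
where $v=B[\rho]$ and $m(t):=\eta_*/\max\{\eta_*,\|\eta(t)\|_\infty\}$.

Let $(\eta,v)\in C(\overline\Omega\times\R)^2$ with $|v|\le\beta$ be given. By Lemma 2.3(i), \eqref{tr2} and \eqref{launch} determine a function $\rho\in C^1(\R;\cC)$ with $r_1<\rho<r_6$ and $|\rho_t|\le c$. With these $\rho$ and $m$, the linear equation \eqref{tr1} has a unique solution $\hat\eta$ that is bounded in $H$ on $\R$. Indeed, by \eqref{lin0} and the coercivity of $A$, the solutions with zero data at $t=-j$ are bounded in $H$ by $c_\theta$, and differences of solutions decay exponentially. By \eqref{lin1}, we may let $j\to\infty$, and $\|\hat\eta\|_{\bW(t-1,t)}\le c_\theta$ for all $t$.

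The map $(\eta,v)\mapsto(\hat\eta,B[\rho])$ preserves the bound $|v|\le\beta$. Its range is relatively compact for locally uniform convergence, by the bound just obtained, the compactness of $K$, and $|\rho_t|\le c$. It is continuous, by continuous dependence for ordinary differential equations and the uniqueness of $\hat\eta$. The Schauder--Tikhonov theorem thus provides a fixed point.

\step2 The factor $m$ occurs in both coupling terms, so \eqref{energy} remains valid. As $\cE$ is bounded, $D$ is integrable on $\R$. Moreover,
\begin{equation}\label{byD}
\|\eta\|_H^2+\|\rho_t\|_H^2+\|R(\rho)\|_H^2\le c_\theta D .
\end{equation}
In particular, $\|\eta\|_H\to0$ along a sequence of times tending to $-\infty$. Therefore,
\begin{equation}\label{total}
\int_\R D\,dt\le C_0,
\end{equation}
where $C_0$ is $\bmu$ times the oscillation of $\Phi$ over all functions with values in $[r_1,r_6]$. This constant depends neither on $n$ nor on $\theta$.

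Put $\mathsf d(t):=\int_{t-2}^tD\,ds$. By \eqref{byD}, $\|\eta(s)\|_H^2\le c_\theta\,\mathsf d(t)$ for some $s\in[t-2,t-1]$, and by \eqref{lin0} a bound of the same form holds at $t-1$. Also, $\|\rho_t\|^8_{L^8(t-1,t;H)}\le c\,\mathsf d(t)$. Hence \eqref{lin1} gives
\begin{equation}\label{smooth}
\|\eta\|_{\bW(t-1/2,t)}+\|\eta(t)\|_Z\le c_\theta\,\mathsf d(t)^{1/8}.
\end{equation}

\step3 We show that $\mathsf d$ is uniformly small. Fix $t$. By \eqref{total}, there are $t_1\in[t-n-2,t-2]$ and $t_2\in[t,t+n]$ with $D(t_i)\le C_0/n$. The set
\[
S:=S_n\cup\{x\in\Omega:\ t_1-t_*<\tau(x)<t_2\}
\]
satisfies $|S|\le c/n$, since its second part lies in a slab of width $(2n+2+t_*)/n^2$. Let $x\notin S$. If $\tau(x)\ge t_2$, then $\rho(x,t_1)$ and $\rho(x,t_2)$ both lie in $I_0$, by Lemma 2.3(i). Otherwise $\tau(x)\le t_1-t_*$, and they both lie in $I_+$ or both in $I_-$. So \eqref{compare} and \eqref{byD} give $\|\rho(t_1)-\rho(t_2)\|_H\le c_\theta n^{-1/2}$, and
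\[
\mathsf d(t)\le\cE(t_1)-\cE(t_2)\le c\|\eta(t_1)\|_H^2+c\|\rho(t_1)-\rho(t_2)\|_H\le c_\theta n^{-1/2}.
\]
By \eqref{smooth}, $\|\eta(t)\|_Z\le c_\theta n^{-1/16}$ for all $t$. For large $n$, it follows that $m\equiv1$, so that $z$ solves \eqref{cl1}--\eqref{cl2}, and {\bf (ii)} holds.

Next, choose a positive $T_1\ge\max\tau+t_*$ with $D(T_1)\le1/n$. Then \eqref{compare}, with the exceptional set $S_n$, gives $\|\rho(T_1)-\rho_E\|_H\le c_\theta n^{-1/2}$. We fix $n$ so large that {\bf (iii)} holds as well.

\step4 For $t\le t_0:=\min\tau$, all values of $\rho(t)$ lie in $I_0$. Comparing $\rho(t)$ with $\br$ in \eqref{compare}, we get $\|\xi\|_H^2\le c_\theta D$. Since $G'(\br)=0$,
\[
|\cE-\bmu\Phi(\br)|\le c\,(\|\eta\|_H^2+\|\xi\|_H^2)\le c_\theta D\qquad\text{for }t\le t_0 .
\]
Thus $\cE(-\infty)=\bmu\Phi(\br)$, and $\mathsf D(t):=\int_{-\infty}^tD\,ds$ satisfies $\mathsf D\le c_\theta\mathsf D'$. So $\mathsf D$ decays exponentially as $t\to-\infty$. The same is then true for the left-hand side of \eqref{smooth} and for
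\[
\|\xi(t)\|_H^2\le c\int_{t-1}^t(\|\xi\|_H^2+\|\xi_t\|_H^2)\,ds\le c_\theta\mathsf D(t).
\]
Consequently, $f:=\eta g'(\rho)-K\xi$ decays exponentially in $\cC$. For $t\le t_0$, equation \eqref{cl2} has the form $\xi_t=\alpha\xi+f$ with a bounded function $\alpha\ge\beta_*$. Hence
\[
\|\xi(t)\|_\infty\le e^{-\beta_*(t_0-t)}+\int_t^{t_0}e^{-\beta_*(s-t)}\|f(s)\|_\infty\,ds .
\]
So $\xi$ and $\xi_t$ decay exponentially in $\cC$, which proves {\bf (i)}.

Finally, we test $a(\rho)\eta_t+A\eta=-\mu g'(\rho)\rho_t$ by $\eta_t$. Since $0<\mu<2\bmu$, and $\|\eta(t)\|_V\to0$ as $t\to-\infty$, we obtain $\int_\R\|\eta_t\|_H^2\,dt\le c\,C_0$. Together with \eqref{total}, this is {\bf (iv)}.\qed

\bigskip
We come to the main result.

\head{Theorem 4.3} {\em Suppose that} {\bf (A1)}--{\bf (A4)} {\em hold. Let $\omega\subset\Omega$ be open and nonempty, let $E\subset\Omega$ be measurable, and let $0<\eps<\bmu$. Then there are $T>0$ and a control $u$ with
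\[
u=0\ \text{ outside }\omega\times[0,T],\qquad \|u\|_{\mathcal U_T}\le\eps,
\]
such that the solution of \eqref{ss1}--\eqref{ss4} with $(\mu_0,\rho_0)=(\bmu,\br)$ is global and satisfies
\[
\|\mu(t)-\bmu\|_\infty\le\eps\ \text{ for all }t\ge0,\qquad
\|\rho(t)-\rho_E\|_H\le\eps\ \text{ for all }t\ge T .
\]
Moreover, there is a set $S$ with $|S|\le\eps$ such that, for all $t\ge T$, we have $\rho(t)\in I_+$ on $E\setminus S$ and $\rho(t)\in I_-$ on $(\Omega\setminus E)\setminus S$.}

\pf Let $\delta$ be given by Proposition 2.4, and choose $\theta\in(0,1]$ with $\theta C_1\le\eps^2/16$. Proposition 4.2, applied with a sufficiently small tolerance, provides a solution $z$ with $\sup|\eta|\le\eps/4$ whose value at $T_1$ satisfies \eqref{close}. Since $\chi\le\theta\le1$, property {\bf (iv)} gives
\[
\|\chi\eta\|_{L^\infty(\Omega\times\R)}+\|\chi\eta\|_{H^1(\R;H)}\le\eps/2 .
\]
Choose a regular $\gamma_0$ with $z|_{\R_-}\in\bX_{\gamma_0}$. We replace $z$ by $z(\cdot-s)$ and $T_1$ by $T_1+s$, with $s$ so large that $\|z\|_{\gamma_0}\le r_*$.

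We apply Theorem 3.4 with a tolerance $\eps'$ and continue the resulting solution $\tilde z$ to $[0,T_1]$ with $w=0$. By Proposition 2.2(i), this is possible for small $\eps'$. As $\eps'\to0$, we have $\tilde z\to z$ in $X$, uniformly on $(-\infty,T_1]$. Moreover, $\tilde\eta-\eta$ and $a(\tilde\rho)w$ tend to zero uniformly and in $H^1(-\infty,T_1;H)$. For small $\eps'$, the control
\[
u:=-\chi\tilde\eta+a(\tilde\rho)w\qquad\text{on }[-T_0,T_1]
\]
therefore has norm less than $\eps$, we have $|\tilde\eta|<\eps$, and $\tilde z(T_1)$ satisfies \eqref{close}. Since $\tilde z(-T_0)=0$, it remains to shift time by $T_0$, to put $u=0$ after $T:=T_0+T_1$, and to apply Proposition 2.4.\qed

\head{Remark 4} Integrating \eqref{ss1} over $\Omega$ and using \eqref{ss2}, we find
\begin{equation}\label{Psi}
\frac d{dt}\Psi=\int_\Omega u\,dx+\|\rho_t\|_H^2,\qquad
\Psi:=\int_\Omega\bigl(a(\rho)\mu-F(\rho)\bigr)dx-\tfrac12(K\xi,\xi).
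\end{equation}
So $\Psi$ cannot decrease if $u\ge0$. In the example \eqref{logpot} with $K=0$ and $E=\emptyset$, the pattern is a constant $\rho_-<\br$, and
\[
\Psi(\bmu,\rho_-)-\Psi(\bmu,\br)=|\Omega|\,\bigl(G(\br)-G(\rho_-)-\bmu(\br-\rho_-)\bigr).
\]
This is negative for large $\bmu$. Thus Theorem 4.3 fails for nonnegative controls, even if $\omega=\Omega$.

\bigskip
Under {\bf (A5)}, the uniform state can be prepared from general initial data by a source that depends only on time.

\head{Theorem 4.4} {\em Suppose that} {\bf (A1)}--{\bf (A5)} {\em hold, and let $\omega$, $E$ and $\eps$ be as in Theorem 4.3. Let $\mu_0\in Z$ and $\rho_0\in\cC$ satisfy $\mu_0\ge0$ and $0<\rho_0<1$ on $\overline\Omega$. Then there are $T'>0$ and a bounded control, independent of $x$ on $[0,T']$, such that $\mu\ge0$ at all times and such that the control and the solution, shifted in time by $T'$, satisfy all conclusions of Theorem 4.3.}

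\pf Keep $\theta$ and the function $h:=a(\tilde\rho)w$ from the proof of Theorem 4.3 fixed; $h$ is Lipschitz continuous in time. The final inequalities in that proof were strict. By Proposition 2.2(i), the control $-\chi\eta+h$ therefore yields the same conclusions for all initial values in some neighborhood of $(\bmu,\br)$ in $X$. So it suffices to reach this neighborhood with a control $u=u(t)$. From now on, $\theta=0$.

\step1 Let $u=U\psi(t)$, where $\psi\in C_c^\infty(0,1)$ is nonnegative with integral one and $U>0$. The constants $C$ may depend on $U$ and the initial data. Testing \eqref{ss1} by the negative part of $\mu$ shows that $\mu\ge0$, and \eqref{lin0} gives
\[
\|\mu(t)\|_H^2+\int_0^t\|\nabla\mu\|_H^2\,ds\le C .
\]
Since $\mu g'(\rho)\ge0$ and $F'(0+)=-\infty$, the function $\rho$ stays away from $0$.

Put $M(t):=1+\sup_{s\le t}\|\mu(s)\|_\infty$. On $[0,t]$ we have $|\mu g'(\rho)-B[\rho]|\le C'M(t)$. So $\rho$ cannot exceed the smallest $r\ge\max\rho_0$ with $F'(r)\ge C'M(t)+1$, and it follows that $|\rho_t|\le CM(t)$ on $[0,t]$.

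Fix $\ell_0\in(0,1]$ smaller than the existence time. For $\ell_0\le s\le t$, we apply \eqref{lin1} to $\mu$ on $[s-\ell,s]$ with $\ell:=\ell_0/M(t)$. This gives $M(t)\le M(\ell_0)+CM(t)^{7/8}$. Hence $M$ is bounded, $\rho$ stays in a compact subset of $(0,1)$, and the solution is global.

\step2 Since $F$ is bounded below, \eqref{Psi} shows that $\rho_t\in L^2(0,\infty;H)$. It also shows that the mean value $\langle\mu(t)\rangle$ is at least $U/\max a-c$ for $t\ge1$, with $c$ independent of $U$.

For large $t$, choose $s\in[t-1,t-\frac12]$ with $\|\nabla\mu(s)\|_H^2\le2\int_{t-1}^t\|\nabla\mu\|_H^2$. We apply \eqref{lin1} on $[s,t]$ to $\mu-\langle\mu(s)\rangle$, for which the right-hand side is $-\langle\mu(s)\rangle g'(\rho)\rho_t$. It follows that
\[
\|\mu(t)-\langle\mu(t)\rangle\|_Z\to0\qquad\text{as }t\to\infty .
\]

Choose $r^*\in(\br,1)$ and $\beta'>\beta$ with $F''\ge\beta'$ on $[r^*,1)$. We fix $U$ so large that, for large $t$, we have $\rho_t\ge1$ wherever $\rho\le r^*$. Eventually, then, $\rho\ge r^*$ everywhere. As $g''\le0$ and $K1=0$, each difference $d(t):=\rho(x,t)-\rho(x',t)$ then satisfies
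\[
\dot d=-\alpha d+f,\qquad\alpha\ge\beta',\qquad|f|\le c\,\osc\mu(t)+\beta\,\osc\rho(t).
\]
Therefore $\limsup_{t\to\infty}\osc\rho(t)\le(\beta/\beta')\limsup_{t\to\infty}\osc\rho(t)$, that is, $\osc\rho(t)\to0$. We choose $t_j\to\infty$ with $\|\rho_t(t_j)\|_H\to0$. Along a subsequence, $(\mu,\rho)(t_j)$ converges in $X$ to a pair of constants $(\mu_\infty,\rho_\infty)$ with $\rho_\infty\in[r^*,1)$ and $\mu_\infty g'(\rho_\infty)=F'(\rho_\infty)$.

\step3 Let $r(t)$ be a smooth nonincreasing function on a bounded interval that leads from $\rho_\infty$ to $\br$, is constant near both endpoints, and satisfies $|\dot r|<\min_{[\br,\rho_\infty]}F'$. We put
\[
\nu:=\frac{\dot r+F'(r)}{g'(r)}>0,\qquad u^\circ:=a(r)\dot\nu+\nu g'(r)\dot r .
\]
Since $K1=0$, the pair $(\nu,r)$ is a spatially uniform solution with the control $u^\circ$, and it connects $(\mu_\infty,\rho_\infty)$ to $(\bmu,\br)$. We start $u^\circ$ at the time $t_j$. For large $j$, Proposition 2.2(i) shows that $\mu$ stays positive and that the solution ends in the required neighborhood.\qed

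\begin{thebibliography}{99}\small

\bibitem{ABDK} F. Ammar Khodja, A. Benabdallah, C. Dupaix, I. Kostin, Controllability to the trajectories of phase-field models by one control force, {\em SIAM J. Control Optim.} {\bf 42} (2003), 1661--1680.

\bibitem{BC} P. W. Bates, A. Chmaj, An integrodifferential model for phase transitions: stationary solutions in higher space dimensions, {\em J. Stat. Phys.} {\bf 95} (1999), 1119--1139.

\bibitem{CRZ} F. W. Chaves-Silva, L. Rosier, E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, {\em J. Math. Pures Appl.} {\bf 101} (2014), 198--222.

\bibitem{CGKS} P. Colli, G. Gilardi, P. Krej\v c\'\i, J. Sprekels, A vanishing diffusion limit in a nonstandard system of phase field equations, arXiv:1212.4054.

\bibitem{CGPS} P. Colli, G. Gilardi, P. Podio-Guidugli, J. Sprekels, Distributed optimal control of a nonstandard system of phase field equations, arXiv:1106.3668.

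\bibitem{CGS1} P. Colli, G. Gilardi, J. Sprekels, On an application of Tikhonov's fixed point theorem to a nonlocal Cahn--Hilliard type system modeling phase separation, arXiv:1511.04361.

\bibitem{CGS2} P. Colli, G. Gilardi, J. Sprekels, Distributed optimal control of a nonstandard nonlocal phase field system, arXiv:1605.07801.

\bibitem{CGS3} P. Colli, G. Gilardi, J. Sprekels, Distributed optimal control of a nonstandard nonlocal phase field system with double obstacle potential, arXiv:1607.01991.

\bibitem{CT} J.-M. Coron, E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, {\em SIAM J. Control Optim.} {\bf 43} (2004), 549--569.

\bibitem{dS} L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, {\em Rend. Sem. Mat. Univ. Padova} {\bf 34} (1964), 205--223.

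\bibitem{Do} G. Dore, Maximal regularity in $L^p$ spaces for an abstract Cauchy problem, {\em Adv. Differential Equations} {\bf 5} (2000), 293--322.

\bibitem{FPZ} C. Fabre, J.-P. Puel, E. Zuazua, Approximate controllability of the semilinear heat equation, {\em Proc. Roy. Soc. Edinburgh Sect. A} {\bf 125} (1995), 31--61.

\bibitem{Fa} H. O. Fattorini, Some remarks on complete controllability, {\em SIAM J. Control} {\bf 4} (1966), 686--694.

\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u, E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, {\em SIAM J. Control Optim.} {\bf 54} (2016), 2009--2019.

\bibitem{GP} M. Gonz\'alez-Burgos, R. P\'erez-Garc\'\i a, Controllability results for some nonlinear coupled parabolic systems by one control force, {\em Asymptot. Anal.} {\bf 46} (2006), 123--162.

\bibitem{HP} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, arXiv:1404.2745.

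\bibitem{IM} J. Ilmavirta, K. M\"onkk\"onen, Unique continuation of the normal operator of the X-ray transform and applications in geophysics, arXiv:1909.05585.

\bibitem{KPW} M. K\"ohne, J. Pr\"uss, M. Wilke, On quasilinear parabolic evolution equations in weighted $L_p$-spaces, {\em J. Evol. Equ.} {\bf 10} (2010), 443--463.

\bibitem{Lax} P. D. Lax, Symmetrizable linear transformations, {\em Comm. Pure Appl. Math.} {\bf 7} (1954), 633--647.

\bibitem{Lions} J.-L. Lions, On the controllability of distributed systems, {\em Proc. Natl. Acad. Sci. USA} {\bf 94} (1997), 4828--4835.

\bibitem{Ner} V. Nersesyan, A proof of approximate controllability of the 3D Navier--Stokes system via a linear test, arXiv:2009.05449.

\bibitem{NP} A. Novick-Cohen, R. L. Pego, Stable patterns in a viscous diffusion equation, {\em Trans. Amer. Math. Soc.} {\bf 324} (1991), 331--351.

\bibitem{Ol} G. Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790.

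\bibitem{PG} P. Podio-Guidugli, Models of phase segregation and diffusion of atomic species on a lattice, {\em Ric. Mat.} {\bf 55} (2006), 105--118.

\bibitem{PZ} E. Priola, J. Zabczyk, Null controllability with vanishing energy, {\em SIAM J. Control Optim.} {\bf 42} (2003), 1013--1032.

\bibitem{RZ} D. Ruiz-Balet, E. Zuazua, Pattern control via diffusion interaction, preprint.

\bibitem{SOGY} T. Shinbrot, E. Ott, C. Grebogi, J. A. Yorke, Using chaos to direct trajectories to targets, {\em Phys. Rev. Lett.} {\bf 65} (1990), 3215--3218.

\end{thebibliography}
\end{document}
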